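\documentclass[twocolumn,amsmath,amssymb,pra]{revtex4-2}

\usepackage{amsthm}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{Quantum Matching Pursuit Beyond Grover Search:\\ Sparse Representations over Any Preprocessed Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Matching pursuit represents a signal with a few atoms of a dictionary, and spends most of its time looking for an atom that correlates with the residual.
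Over a general dictionary of $m$ atoms, the existing quantum versions use Grover search for this step, at a cost that grows as $\sqrt m$.
We show that the exponent can be made arbitrarily small.
Assume a quantum random access memory and fix $\beta>0$.
Every over-complete dictionary can be preprocessed once, with polynomially many classical arithmetic operations, so that any unit signal to which we have quantum access is encoded in time $m^{\beta}\poly(1/\xi)$.
The output has $\poly(1/\xi)$ atoms, and its residual has correlation at most $\xi$ with every atom.
The degrees of these polynomials depend on $\beta$, but no incoherence or randomness is assumed.
The main step is a worst-case inner product search that returns an atom whose correlation is polynomially related to the best one.
Some such relaxation is necessary, unless satisfiability can be decided exponentially faster than by Grover search.
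None is needed for dictionaries of inverse-polynomial coherence.
For comparison, classical hashing-type data structures of any fixed polynomial size have a query exponent that tends to one as $\xi\to0$.
\end{abstract}

\maketitle

\section{\label{sec:intro}Introduction}

A sparse representation writes a signal $s\in\R^n$ as a combination of a few \emph{atoms}, taken from a \emph{dictionary} of $m\ge n$ unit vectors.
Larger dictionaries give shorter representations, but they are more expensive to search.
Matching pursuit~\cite{mallat} searches the dictionary at every iteration, in the so-called \emph{sweep stage}, for the atom that best correlates with the part of the signal that is still unexplained.

Bellante and Zanero~\cite{bz} gave a quantum sweep that works for every dictionary stored in a quantum random access memory (QRAM).
It takes time $\tO(\sqrt m/\xi)$, where $\xi$ is the accuracy of the inner products.
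The factor $\sqrt m$ is optimal if the atoms can only be queried as a black box~\cite{bbbv}.
However, a dictionary is fixed in advance and serves many signals, which is why its preprocessing is left out of the running time in Ref.~\cite{bz}.
This raises the question of whether a better preprocessing can give a more than quadratic speed-up over a general dictionary.

In this work we show that it can, if the greedy choice is relaxed.
Fix $\gamma>0$ and $K\ge3$.
We build, from any dictionary, a classical table whose size is polynomial in $m$, with a degree that depends only on $\gamma$.
With this table in QRAM and quantum access to the input vector, we obtain three results.
\begin{enumerate}
\item If some atom has correlation at least $\xi$ with a unit vector, we find an atom with correlation at least $(\xi/e)^K$ in time
\begin{equation*}
\tO\big(m^{\gamma+\frac{1}{2\ln K}}\,(e/\xi)^{3K}\big).
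\end{equation*}
This holds for every dictionary and every vector (Theorem~\ref{thm:sweep}).
\item A pursuit built on this sweep encodes any unit signal with at most $(6/\xi)^{2K}$ atoms in time $\tO(m^{\gamma+1/(2\ln K)}(6/\xi)^{6K})$.
Its squared error exceeds that of any other representation $y$ by at most $2\xi(1+\norm{y}_1)$ (Theorem~\ref{thm:main}).
\item If distinct atoms have correlation at most $m^{-c}$, for a constant $c>0$, we find an atom within $\xi$ of the best one in time $\tO(m^\gamma)\poly(1/\xi)$.
In this case the greedy rule of Ref.~\cite{bz} need not be relaxed (Theorem~\ref{thm:incoherent}).
\end{enumerate}
The exponent of $m$ is as small as we like.
Classical hashing-type methods with the same memory need time close to $m$ for the first task when $\xi$ is a small constant, even on random dictionaries.

Our sweep measures several copies of the residual in a way that favors well-correlated atoms.
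Two obstacles arise for a general dictionary.
First, clusters of similar atoms can absorb the measurement even when they have nothing to do with the signal.
We remove their effect with a ridge filter, whose success probability is bounded in terms of the correlations with the signal alone.
Second, many moderately correlated atoms can hide the best one.
We show that, whatever the correlations are, there is a number of copies for which acceptable atoms dominate.

The results are asymptotic, and the table is a polynomial of large degree.
The gain over $\sqrt m$ requires $1/\xi$ to be at most a small power of $m$.
On coherent dictionaries, our bound on the number of atoms is polynomially larger than the $O(\xi^{-2})$ of the exact greedy rule.

Section~\ref{sec:related} reviews earlier work.
Sections~\ref{sec:classical} and~\ref{sec:background} set up the problem and the quantum tools.
Section~\ref{sec:qmp} develops and analyzes the algorithm.
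Section~\ref{sec:limits} compares it with classical data structures and explains why the greedy rule is relaxed.
The Appendix proves a lemma on dense matrices.

\section{\label{sec:related}Related work}

For analytic dictionaries, fast transforms make the classical sweep nearly linear in $n$~\cite{mptk}.
For general dictionaries, quantum matching pursuit~\cite{bz}, quantum orthogonal matching pursuit~\cite{bvz} and the quantum Frank--Wolfe method for Lasso~\cite{cdw} all use Grover search and pay a factor $\sqrt m$.
We know of no earlier quantum pursuit over general dictionaries with a smaller exponent.

Pursuits with suboptimal atom selection~\cite{mallat,temlyakov} and with shrinkage steps~\cite{bcdd} are well established.
Arunachalam and Dutt~\cite{ad} use a similar iteration to turn a weak learner for a class of quantum states into a tomography algorithm.
Our outer loop follows these ideas.
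Our contribution is a fast weak selection rule for an arbitrary list of atoms.

Finding one weakly correlated vector among random ones is the standard hard instance of near neighbor search.
Its time--space trade-off is known for hashing-type data structures~\cite{alrw}.
Valiant~\cite{valiant} and Karppa \emph{et al.}~\cite{kkk} separate large correlations from small ones by tensor powers, an idea that we also use.
They gain time by fast matrix multiplication on large batches, and their cost grows with the number of intermediate correlations.

Our measurement is a regularized relative of the pretty good measurement~\cite{hw}, which identifies one of several well-separated states from a few copies~\cite{harrowwinter}.
Threshold search~\cite{bo} needs no separation and uses few copies, but its running time is at least linear in $m$.

Finally, we need to apply dense $N\times N$ matrices to quantum states.
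For a unitary given by its entries this takes $\Theta(\sqrt N)$ queries~\cite{bhk}.
OpenAI~\cite{openai} showed that $\poly(\log N)$ time suffices with a suitable classical oracle, and Berry \emph{et al.}~\cite{berry} improved the resources.
The bounds stated there give tables of quasi-polynomial size in $N$.
The Appendix adapts the feedback construction of Ref.~\cite{openai} to tables of polynomial size.

\section{\label{sec:classical}Classical matching pursuit}

\subsection{Notation}

The dictionary $D\in\R^{n\times m}$ has unit columns $d_1,\dots,d_m$, with $2\le n\le m$.
The \emph{correlation} of an atom with a vector $v$ is $|\ip{d_j}{v}|$.
The \emph{coherence} of $D$ is $\max_{i\ne j}|\ip{d_i}{d_j}|$.

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{x}_0$ for the number of non-zero entries of $x$, and $\mathbf e_j$ for the standard basis vectors.
A \emph{contraction} is a matrix of norm at most one.
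The \emph{size} of a matrix is the larger of its two dimensions.
The notation $\tO$ hides polynomials in $\log(m/(\xi\delta))$, where $\delta$ is the failure probability, and constants that depend on $\gamma$ and $K$.

\subsection{Problem statement}

We normalize the signal so that $\norm s=1$.
Problem $\mathcal P_0^\epsilon$ asks for the sparsest $x$ with $\norm{s-Dx}\le\epsilon$, and is NP-hard~\cite{natarajan}.
A greedy method settles for a representation that no single step improves appreciably.

\begin{definition}[Stationary representation]\label{def:stat}
A vector $x\in\R^m$ with residual $r=s-Dx$ is $\xi$-stationary if
\begin{equation}
\max_j|\ip{d_j}{r}|\le\xi\quad\text{and}\quad\ip{r}{Dx}\ge-\xi .
\end{equation}
\end{definition}

Such a representation competes with every other one.
For any $y\in\R^m$,
\begin{align*}
\norm r^2&=\ip{r}{s-Dy}+\ip{r}{Dy}-\ip{r}{Dx}\\
&\le\tfrac12\norm r^2+\tfrac12\norm{s-Dy}^2+\xi\norm y_1+\xi ,
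\end{align*}
and therefore
\begin{equation}\label{eq:oracle}
\norm{s-Dx}^2\le\norm{s-Dy}^2+2\xi(1+\norm y_1).
\end{equation}
In particular, if $y$ is feasible for $\mathcal P_0^\epsilon$ and $\xi\le\epsilon^2/(1+\norm y_1)$, then $\norm{s-Dx}\le\sqrt3\,\epsilon$.

\subsection{Algorithm and computational complexity}

Matching pursuit starts from $x=0$.
At each iteration it picks the atom $d_j$ of largest correlation with $r$ and adds $z=\ip{d_j}{r}$ to $x_j$, which lowers $\norm r^2$ by $z^2$.
All correlations thus fall below $\xi$ within $\xi^{-2}$ iterations.
An iteration costs $O(nm)$ classically, and $\tO(n+\sqrt m/\xi)$ in the quantum version of Ref.~\cite{bz}.

\section{\label{sec:background}Quantum computing background}

\subsection{\label{sec:model}Quantum random access memory and data access}

As in Ref.~\cite{bz}, a fault-tolerant QRAM holds a classical table.
A word can be written classically, or read in superposition, in polylogarithmic time.
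We measure classical preprocessing in exact arithmetic operations, and charge polynomially many of them for a singular value decomposition (SVD).
The stored words and the gates are rounded to $O(\log(m/(\xi\delta)))$ bits.
All our circuits have $\poly(m,1/\xi,1/\delta)$ gates, so rounding changes their output distributions by a negligible fraction of $\delta$, and we ignore it.

A circuit \emph{applies} a contraction $A$ if it acts as $A$ when its ancillas start in the zero state and are projected on the zero state at the end.
Circuits with separate ancillas compose to give products and tensor products.
We have \emph{quantum access} in time $T_v$ to a vector $v$, with $\norm v\le1$, if a circuit of cost $T_v$ applies the one-column matrix $v$.
Inverse and controlled circuits are available at the same cost.

A classical vector of length $n$ can be stored in time $\tO(n)$ in a tree that gives access in time $\tO(1)$~\cite{kp}.
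We store the atoms in this way, so that $d_j$ can be prepared controlled on $j$.
The signal can be loaded in the same way or supplied by a circuit.

\subsection{Relevant quantum subroutines}

The first two subroutines are standard consequences of amplitude estimation and amplification.

\begin{lemma}[Inner product estimation~\cite{bhmt}]\label{lem:ip}
Given quantum access in time $T$ to real vectors $u$ and $v$, one can estimate $\ip uv$ within $\epsilon$, with failure probability $\eta$, in time $\tO(T\epsilon^{-1}\log(1/\eta))$.
\end{lemma}

This is amplitude estimation on a Hadamard test.
Giving $u$ and $v$ separate ancillas ensures that the branches with non-zero ancillas do not contribute.

\begin{lemma}[Amplitude amplification~\cite{bhmt}]\label{lem:aa}
Consider a circuit with some of its measurement outcomes marked as accepting, and let $p,\delta\in(0,1)$.
With $Q=O(p^{-1/2}\log(2/\delta))$ uses of the circuit and its inverse, one can return an accepting outcome or \textsc{none}, such that:
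\begin{enumerate}
\item if one run accepts with probability at least $p$, then \textsc{none} has probability at most $\delta$;
\item a set of accepting outcomes that has probability $\eta$ in one run is returned with probability at most $Q^2\eta$.
\end{enumerate}
\end{lemma}

The second item holds because amplification rescales the accepting component as a whole, and $|\sin k\theta|\le k|\sin\theta|$.
The third subroutine is proved in the Appendix.

\begin{lemma}[Dense matrices]\label{lem:dense}
Fix $\gamma>0$.
From any contraction $A$ of size $N$ one can compute, with $\poly(N)$ operations, a table of $\poly(N)$ words with which a circuit applies $A$ in time $O(N^\gamma)$, up to factors polynomial in $\log N$ and in the word length.
The degrees of the polynomials depend only on $\gamma$.
\end{lemma}

This lemma does not by itself speed up the sweep.
Applying $D^T/\norm D$ to the residual produces all the inner products divided by $\norm D$, and $\norm D$ can be as large as $\sqrt m$.
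It is always at least $\sqrt{m/n}$.

\section{\label{sec:qmp}Quantum matching pursuit}

\subsection{\label{sec:data}Data access}

For an integer $t\ge1$, let $G_t$ be the $m\times m$ matrix with entries $\ip{d_i}{d_j}^t$.
It is the Gram matrix of the unit vectors $d_j^{\otimes t}$, so it is positive semidefinite with unit diagonal.
For a vector $v$ with $\norm v\le1$, write
\begin{equation}
z_j=\ip{d_j}{v},\qquad z^{(t)}=(z_1^t,\dots,z_m^t).
\end{equation}

We will use up to $\lceil\ln m\rceil$ copies of $v$.
Their joint space is too large for Lemma~\ref{lem:dense}, so we compress them one at a time.
Let $R_1=D^T$.
For $t\ge2$, let $R_t$ be the $m\times mn$ matrix whose $j$th row is $(G_{t-1}^{1/2}\mathbf e_j\otimes d_j)^T$.
Then $R_tR_t^T=G_t$, and the polar decomposition gives a contraction $W_t$ with $R_t=G_t^{1/2}W_t$.
Define
\begin{equation}
\phi_1=W_1v,\qquad\phi_t=W_t(\phi_{t-1}\otimes v).
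\end{equation}
The $j$th entry of $R_t(\phi_{t-1}\otimes v)$ is $(G_{t-1}^{1/2}\phi_{t-1})_j\,z_j$.
By induction,
\begin{equation}\label{eq:phi}
G_t^{1/2}\phi_t=z^{(t)},\qquad\norm{\phi_t}\le1 .
\end{equation}

For $\lambda>0$, we define the \emph{ridge filter}
\begin{equation}
A_{t,\lambda}=2\sqrt\lambda\;G_t^{1/2}(G_t+\lambda I)^{-1}.
\end{equation}
It is a contraction for every dictionary, since $2\sqrt{\lambda g}\le g+\lambda$ for all $g\ge0$.

The preprocessing computes $W_t$ and $A_{t,\lambda}$ for $1\le t\le\lceil\ln m\rceil$ and for all powers of two $1\le\lambda\le2m^3$.
These are $O(\log^2m)$ contractions of size at most $m^2$.
We store them by Lemma~\ref{lem:dense} with exponent $\gamma/2$, so that each can be applied in time $\tO(m^\gamma)$.
The preprocessing is deterministic and takes $\poly(m)$ operations and words.
Apart from the word length, it depends only on $D$ and $\gamma$.

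\subsection{Sampling an atom}

The \emph{$(t,\lambda)$-sampler} prepares $w=A_{t,\lambda}\phi_t$ and measures it.
If all ancillas are zero it outputs the measured index, and otherwise it outputs nothing.
Thus it outputs $j$ with probability $w_j^2$.
The next lemma bounds this probability without any reference to the angles between the atoms.

\begin{lemma}[Ridge filter]\label{lem:filter}
Let $0<\sigma\le\max_j|z_j|$ and $\mathcal N=\norm{z^{(t)}}^2/\sigma^{2t}$.
If $\mathcal N\le\lambda\le2\mathcal N$, the $(t,\lambda)$-sampler outputs each $j$ such that $|z_j|\ge\sigma$ with probability at least
\begin{equation}\label{eq:prob}
\frac{\sigma^{4t}}{2\norm{z^{(t)}}^2}.
\end{equation}
\end{lemma}

\begin{proof}
Write $G=G_t$.
By Eq.~\eqref{eq:phi},
\begin{equation*}
\frac{\sqrt\lambda}{2}\,w=\lambda(G+\lambda I)^{-1}z^{(t)}
=z^{(t)}-\frac{G^{1/2}A_{t,\lambda}z^{(t)}}{2\sqrt\lambda}.
\end{equation*}
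Every row of $G^{1/2}$ is a unit vector, because $G$ has unit diagonal.
Since $A_{t,\lambda}$ is a contraction, each entry of the last term has absolute value at most
$\norm{z^{(t)}}/(2\sqrt\lambda)\le\sigma^t/2$.
If $|z_j|\ge\sigma$, it follows that $w_j^2\ge\sigma^{2t}/\lambda\ge\sigma^{2t}/(2\mathcal N)$.
\end{proof}

Note that $\mathcal N\ge1$, so a suitable $\lambda$ is in the table whenever $\mathcal N\le m^3$.

The choice of $t$ is a compromise.
A large $t$ suppresses the atoms below $\sigma$, but it also makes Eq.~\eqref{eq:prob} small.
We do not know the right value in advance, so we use a \emph{mixed sampler}.
It chooses uniformly, in superposition, among $O(\log^2m)$ options: the stored $(t,\lambda)$-samplers, and the sampler that outputs a uniformly random index.
It runs in time $\tO(m^\gamma+T_v)$.

\begin{lemma}[Choice of the power]\label{lem:power}
Let $K\ge3$, let $\rho=\max_j|z_j|>0$, and set $\sigma_0=e(\rho/e)^K$.
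The mixed sampler outputs an atom of correlation at least $\sigma_0$ with probability
\begin{equation}
\Omega\big(\sigma_0^4\,m^{-1/\ln K}/\log^3m\big).
\end{equation}
\end{lemma}

\begin{proof}
List the non-zero correlations as $\rho=\rho_1\ge\rho_2\ge\cdots$, and put
\begin{equation*}
u_j=\ln(e/\rho_j)\ge1,\qquad a=\ln m/\ln K.
\end{equation*}
Let $i$ be a rank that maximizes $i\,u_i^{-a}$.
Comparing with rank one gives $u_i\le i^{1/a}u_1\le Ku_1$, that is, $\rho_i\ge\sigma_0$.
It is therefore enough to hit one of the first $i$ atoms.
If $\rho_i^2\le1/m$, the uniform sampler does so with probability at least $1/m\ge\sigma_0^4$.
Assume from now on that $\rho_i^2>1/m$.

Set $t_*=a/(2u_i)$.
The maximality of $i$ and the inequality $y\le e^{y-1}$ give, for every rank $j$,
\begin{equation*}
\frac ji\le\Big(\frac{u_j}{u_i}\Big)^{a}\le e^{a(u_j-u_i)/u_i}=\Big(\frac{\rho_i}{\rho_j}\Big)^{2t_*}.
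\end{equation*}
Let $t=\lceil t_*\rceil$, so that $1\le t\le\lceil\ln m\rceil$.
With $H_m=\sum_{j\le m}1/j$, we obtain
\begin{equation}
\norm{z^{(t)}}^2\le\sum_j\rho_j^{2t_*}\le i\,H_m\,\rho_i^{2t_*}.
\end{equation}

Apply Lemma~\ref{lem:filter} with $\sigma=\rho_i$.
We have $\mathcal N\le iH_m\rho_i^{-2}\le m^3$, so a suitable $\lambda$ is stored.
That sampler outputs one of the first $i$ atoms with probability at least
\begin{equation*}
\frac{i\,\rho_i^{4t}}{2\,iH_m\rho_i^{2t_*}}
\ge\frac{\rho_i^4\,\rho_i^{2t_*}}{2H_m}
\ge\frac{\sigma_0^4\,m^{-1/\ln K}}{2H_m}.
\end{equation*}
The last step uses $\rho_i^{2t_*}\ge e^{-2t_*u_i}=e^{-a}$.
Mixing loses a further factor $O(\log^2m)$.
\end{proof}

\subsection{The sweep stage}

Let $\tau=(\xi/e)^K$, and consider the following circuit.
It runs the mixed sampler.
If an index $j$ is produced, it computes an estimate $\bar z$ of $z_j$ within $\tau/2$, with failure probability $\eta\le1/2$, and accepts $(j,\bar z)$ if $|\bar z|\ge2\tau$.
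By Lemma~\ref{lem:ip}, it costs $\tO(m^\gamma+T_v/\tau)$ for the value of $\eta$ chosen below.

Suppose that some correlation is at least $\xi$.
Then $\sigma_0\ge e\tau$, and an atom with correlation at least $e\tau$ is accepted whenever its estimate is correct.
By Lemma~\ref{lem:power}, the circuit accepts with probability at least a known value
$p=\Omega(\tau^4m^{-1/\ln K}/\log^3m)$.

We apply Lemma~\ref{lem:aa} with this $p$ and with $\delta/2$, and take $\eta=\delta/(2Q^2)$.
An unjustified \textsc{none} and an incorrect estimate then each have probability at most $\delta/2$.
We have proved the following.

\begin{theorem}[Weak sweep over any dictionary]\label{thm:sweep}
Fix $\gamma>0$ and $K\ge3$, and let $D$ be any dictionary, preprocessed as in Section~\ref{sec:data}.
Let there be quantum access in time $T_v$ to $v\in\R^n$, with $\norm v\le1$.
Let $\xi,\delta\in(0,1)$ and $\tau=(\xi/e)^K$.
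There is a quantum algorithm with running time
\begin{equation}
\tO\Big(m^{\frac1{2\ln K}}\,\tau^{-2}\,\big(m^\gamma+T_v/\tau\big)\Big)
\end{equation}
that, with probability at least $1-\delta$, does one of the following:
\begin{enumerate}
\item it returns $(j,\bar z)$ with $|\bar z|\ge2\tau$ and $|\bar z-\ip{d_j}{v}|\le\tau/2$;
\item it returns \textsc{none}, and every atom has correlation less than $\xi$ with $v$.
\end{enumerate}
\end{theorem}

For incoherent dictionaries, the same table lets us reach the best atom.
Suppose that the coherence is at most $\mu\in(0,1/e]$, and let $t=\lceil\ln m/\ln(1/\mu)\rceil$.
By Eq.~\eqref{eq:phi} and Gershgorin's theorem,
\begin{equation*}
\norm{z^{(t)}}^2\le\norm{G_t}\le1+m\mu^t\le2 .
\end{equation*}
Lemma~\ref{lem:filter} with $\sigma=\rho$ has $\mathcal N\le m$.
Hence the mixed sampler outputs the best atom with probability $\Omega(\rho^{4t}/\log^2m)$.

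For a threshold $\theta\ge\xi$, estimate $z_j$ within $\xi/8$, accept if $|\bar z|\ge\theta-\xi/8$, and amplify with $p=\Omega(\xi^{4t}/\log^2m)$.
Up to a failure probability that we control as above, this test returns an atom whenever $\rho\ge\theta$, and any atom it returns has correlation at least $\theta-\xi/4$.

If the test at $\theta=\xi$ returns \textsc{none}, then $\rho<\xi$ and every atom is within $\xi$ of the best.
Otherwise we bisect over the multiples of $\xi/2$, treating thresholds above one as returning \textsc{none}.
After $O(\log(2/\xi))$ tests we find $\theta$ such that the test returns an atom at $\theta$ and \textsc{none} at $\theta+\xi/2$.
That atom has correlation at least $\theta-\xi/4>\rho-\xi$.

\begin{theorem}[Greedy sweep over incoherent dictionaries]\label{thm:incoherent}
In the setting of Theorem~\ref{thm:sweep}, suppose that $D$ has coherence at most $\mu\in(0,1/e]$, and let $t=\lceil\ln m/\ln(1/\mu)\rceil$.
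An atom whose correlation with $v$ is within $\xi$ of the largest can be found, with probability at least $1-\delta$, in time
\begin{equation}
\tO\big(\xi^{-2t}(m^\gamma+T_v/\xi)\big).
\end{equation}
\end{theorem}

This sweep can replace the one in Ref.~\cite{bz}.
For $\mu=m^{-c}$, a run of $k$ iterations of that algorithm then costs $\tO(kn+km^\gamma\xi^{-2\lceil1/c\rceil-1})$.

\subsection{\label{sec:alg}Quantum algorithm}

We return to arbitrary dictionaries, and from now on set $\tau=(\xi/(2e))^K$.
Algorithm~\ref{alg:qmp} has two kinds of steps, one for each condition of Definition~\ref{def:stat}.
In this subsection we assume that all its subroutines answer correctly.

\begin{figure}[t]
\begin{algorithm}[H]
\caption{Quantum matching pursuit with weak sweeps}
\label{alg:qmp}
\begin{algorithmic}[1]
\State Set $x=0$. Throughout, $r$ denotes $s-Dx$.
\Loop
\State Compute an estimate $\bar g$ of $\ip{r}{Dx}$ within $\xi/4$.
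\If{$\bar g\le-3\xi/4$}
\State $x\gets(1-\xi/8)x$ \Comment{shrinkage step}
\Else
\State Set up access to $v=\nu r$, with $2/\pi\le\nu\le1$.
\State Run the sweep of Theorem~\ref{thm:sweep} on $v$, with $\xi/2$.
\State If it returns \textsc{none}, output $x$ and stop.
\State $x_j\gets x_j+\bar z$ \Comment{atom step}
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}
\end{figure}

We first show by induction that $\norm r$ decreases, so that $\norm r\le1$ and $\norm{Dx}\le2$ throughout.
In a shrinkage step we have $\ip r{Dx}\le-\xi/2$, and
\begin{equation}\label{eq:shrink}
\Big\lVert r+\frac\xi8Dx\Big\rVert^2\le\norm r^2-\frac{\xi^2}8+\frac{\xi^2}{16}=\norm r^2-\frac{\xi^2}{16}.
\end{equation}
In an atom step the estimation error is at most $|\bar z|/4$, so $\bar z\ip{d_j}{v}\ge\frac34\bar z^2$.
As $0<\nu\le1$, the same bound holds with $r$ in place of $v$, and
\begin{equation}\label{eq:atom}
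\norm{r-\bar zd_j}^2\le\norm r^2-\tfrac12\bar z^2 .
\end{equation}

By Eq.~\eqref{eq:shrink} there are at most $16/\xi^2$ shrinkage steps.
By Eq.~\eqref{eq:atom} the values $\bar z^2$ sum to at most $2$.
Since each $|\bar z|$ is at least $2\tau$, there are at most $1/(2\tau^2)$ atom steps, and at all times
\begin{equation}\label{eq:norms}
\norm x_0\le\frac1{2\tau^2},\qquad\norm x_1\le\frac1\tau .
\end{equation}
When the algorithm stops, $\ip r{Dx}\ge-\xi$ and every correlation with $r$ is below $\xi/(2\nu)\le\xi$.
The output is thus $\xi$-stationary.

It remains to provide access to the residual, which we never write out.
Let $\alpha$ be the least odd integer with $\alpha\ge1+1/\tau$.
Prepare a control register with amplitude $\alpha^{-1/2}$ on a label for $s$, amplitude $(|x_j|/\alpha)^{1/2}$ on each label $j$, and the remaining amplitude on a label that sets an ancilla to one.
Controlled on the label, prepare $s$ or $-\operatorname{sgn}(x_j)d_j$, and then undo the preparation of the control.
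This gives access to $r/\alpha$ in time $\tO(T_s)$, and access to $Dx/\alpha$ is obtained likewise.

Write $\sin\theta=\norm r/\alpha$ with $0\le\theta\le\pi/2$.
After $(\alpha-1)/2$ Grover iterations, the component with zero ancillas is parallel to $r$ and has length $\sin\alpha\theta$.
We have $\norm r\le\alpha\theta\le\frac\pi2\norm r\le\frac\pi2$, and so
\begin{equation*}
\tfrac2\pi\norm r\le\sin\alpha\theta\le\alpha\sin\theta=\norm r .
\end{equation*}
This is access to $v=\nu r$ in time $T_v=\tO(T_s/\tau)$.
The algorithm does not need to know $\nu$.

\subsection{Success probability}

If all subroutines are correct, the loop runs at most $k=\lfloor1/(2\tau^2)+16/\xi^2\rfloor+1=O(\tau^{-2})$ times.
We abort if it runs longer, or if Eq.~\eqref{eq:norms} is violated.
Each iteration makes at most two calls that can fail, and we give each a failure probability of $\delta/(2k)$.

The table is deterministic and Theorem~\ref{thm:sweep} holds for every vector.
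It therefore applies even though each residual depends on the earlier answers.
By a union bound, the whole run is correct with probability at least $1-\delta$.

\subsection{Running time}

In each iteration, rebuilding the trees for the control registers costs $\tO(1+\norm x_0)=\tO(\tau^{-2})$.
The estimate $\bar g$ requires the inner product of $r/\alpha$ and $Dx/\alpha$ within $\xi/(4\alpha^2)$, which costs $\tO(T_s\tau^{-3})$.
The sweep costs $\tO(m^{1/(2\ln K)}\tau^{-2}(m^\gamma+T_s\tau^{-2}))$.
Multiplying by $k$ and using $1/\tau\le(6/\xi)^K$, we arrive at our main result.

\begin{theorem}[Quantum matching pursuit over any dictionary]\label{thm:main}
Fix $\gamma>0$ and $K\ge3$.
In the model of Section~\ref{sec:model}, any dictionary $D\in\R^{n\times m}$ with $n\le m$ can be preprocessed with $\poly(m)$ operations and QRAM words, the degree depending only on $\gamma$, so that the following holds.
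Given quantum access in time $T_s$ to a unit signal $s$, and $\xi,\delta\in(0,1)$, Algorithm~\ref{alg:qmp} runs in time
\begin{equation}
\tO\Big(m^{\frac1{2\ln K}}\,(m^\gamma+T_s)\,(6/\xi)^{6K}\Big).
\end{equation}
With probability at least $1-\delta$ it outputs a $\xi$-stationary $x$ with $\norm x_0\le(6/\xi)^{2K}$, as a list of non-zero entries.
In particular, Eq.~\eqref{eq:oracle} holds for every $y\in\R^m$.
\end{theorem}

For a signal stored in QRAM we have $T_s=\tO(1)$, after a single loading step of cost $\tO(n)$.
Given $\beta>0$, the choice $\gamma=\beta/3$ and $K=\max\{3,e^{1/\beta}\}$ yields the time $m^\beta\poly(1/\xi)$ for constant $\delta$.

\section{\label{sec:limits}Comparisons and limits}

\subsection{Classical data structures}

Take $n=\lceil\log^2m\rceil$ and atoms drawn uniformly from $\{\pm1/\sqrt n\}^n$.
Form the signal from a random atom by flipping each sign independently with probability $(1-\rho)/2$, for a constant $\rho\in(0,1)$.
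With high probability the planted atom has correlation $\rho\pm o(1)$, and all the others have correlation $o(1)$.
For large $m$, the sweep of Theorem~\ref{thm:sweep} with $\xi=\rho/2$ must then return the planted atom.
It does so in time $O(m^\beta)$ with memory $O(m^C)$, where $C$ depends on $\beta$ but \emph{not} on $\rho$.

Andoni \emph{et al.}~\cite{alrw} study this instance for \emph{list-of-points} data structures.
These store lists of data points and scan the lists selected by the query, as locality-sensitive hashing and filtering do.
They prove that space $m^{1+a}$ and query time $m^{b}$ require
\begin{equation}
\sqrt b+\rho\sqrt a\ge\sqrt{1-\rho^2}.
\end{equation}
(In their notation for the Hamming cube, $\rho=1-1/c$.)
With $a=C-1$ fixed, this forces $b\to1$ as $\rho\to0$.
Scanning the lists by Grover search would only halve this exponent.

Against this class of algorithms, the speed-up is thus a polynomial of arbitrarily large degree, for a problem with classical input and output.
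We do not prove a lower bound against all classical algorithms.

\subsection{Why the greedy rule is relaxed}

One might hope to keep the guarantee of Theorem~\ref{thm:incoherent} for every dictionary.
The standard reduction from satisfiability to orthogonal vectors~\cite{williams} shows that this would contradict the quantum strong exponential time hypothesis~\cite{aclwz} in the QRAM model.

\begin{proposition}
Let $C\ge1$ and $c>0$ be constants.
Suppose that, after preprocessing any dictionary in time $(nm)^C$, a circuit of cost $m^{1/2-c}\poly(n,1/\xi)$ with quantum access to a unit vector finds, with probability $2/3$, an atom whose correlation is within $\xi$ of the largest.
Then, in the same model, the satisfiability of CNF formulas with $\ell$ variables and $\poly(\ell)$ clauses can be decided with bounded error in time $2^{(1/2-c')\ell}\poly(\ell)$, for some $c'>0$.
\end{proposition}

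\begin{proof}
Let the formula have $M$ clauses, and split off $h=\lfloor\ell/(4C)\rfloor$ variables.
For an assignment to them, let $a\in\{0,1\}^M$ mark the clauses that it does not satisfy.
Define $b$ in the same way for an assignment to the other variables.
The unit vectors
\begin{align*}
d_a&=(\sqrt M,\;a,\;\mathbf 1-a,\;\mathbf 0)/\sqrt{2M},\\
v_b&=(\sqrt M,\;-b,\;\mathbf 0,\;\mathbf 1-b)/\sqrt{2M}
\end{align*}
have inner product $\frac12-\frac{\ip ab}{2M}\in[0,\frac12]$.
It equals $\frac12$ exactly when the joint assignment satisfies the formula.

Preprocess the $m=2^h$ atoms $d_a$, in time $2^{\ell/4}\poly(\ell)$.
Choose the second assignment uniformly, sweep with $\xi=1/(4M)$, and check the joint assignment.
If the formula is satisfiable, this succeeds with probability at least $\frac23m2^{-\ell}$.
Lemma~\ref{lem:aa} then gives time $2^{\ell/2}m^{-c}\poly(\ell)$.
\end{proof}

\section{\label{sec:conclusions}Conclusions}

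With polynomial preprocessing and a QRAM, the dependence of matching pursuit on the number of atoms drops from $\sqrt m$ to any fixed positive power of $m$, for every dictionary.
The price is a polynomial loss in the dependence of the time and the sparsity on the accuracy.
For dictionaries of inverse-polynomial coherence the usual greedy rule can be kept.

Two quantitative questions remain.
Our query exponent decays as $1/\ln K$ in the worst case, and we do not know whether $O(1/K)$ is possible.
We also do not know whether a table of one fixed polynomial size can support every positive query exponent.

\appendix*

\section{Applying dense matrices}

We prove Lemma~\ref{lem:dense}.
Two ideas come from Ref.~\cite{openai}: a unitary is made smaller by feeding part of its output back into its input through random phases, and the input is located from the Fourier frequency of those phases.
Here the phases are constant on large groups of coordinates, so that each step involves only a constant number of smaller matrices.

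\subsection{Layers}

A \emph{$d$-layer} is a contraction that, after permuting rows and columns, is a direct sum of rectangular blocks of size at most $d$.
Blocks without rows or without columns are allowed.
The \emph{width} of a product of matrices is the largest size of a factor.
Several products of layers can be combined in a direct sum, after padding the shorter ones with identities.
We need three elementary facts.

\emph{(i) Tall matrices.}
A contraction $T$ with $p$ columns and at most $2^\ell p$ rows, $\ell\ge1$, is a product of $\ell$ $2p$-layers, of width at most $2^\ell p$.
For $\ell=1$ this is clear.
Otherwise split the rows into halves $T_1,T_2$, with polar decompositions $T_h=K_h|T_h|$.
Then
\begin{equation*}
T=(K_1\oplus K_2)\begin{pmatrix}|T_1|\\|T_2|\end{pmatrix}.
\end{equation*}
The right factor is a $2p\times p$ contraction, and we recurse on $K_1$ and $K_2$.

\emph{(ii) Unitaries suffice.}
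A square contraction is the average of two unitaries $U_\pm$, obtained by replacing each singular value $\cos\vartheta$ with $e^{\pm\mathrm i\vartheta}$.
It is therefore $U_+\oplus U_-$ multiplied on each side by a $2$-layer.
Padding a matrix with zero rows and columns costs two $1$-layers.

\emph{(iii) Removing a constant factor.}
Suppose that $U$ is unitary and $\kappa U=\Lambda_T\cdots\Lambda_1$, with $\kappa>0$ and $d$-layers $\Lambda_h:X_{h-1}\to X_h$.
Then $U$ is a product of $O(T/\kappa)$ $2d$-layers, of width $\sum_h\dim X_h$.
To see this, scale one layer down so that $\kappa=\sin(\pi/(4\ell+2))$ for an integer $\ell=O(1/\kappa)$.
On $X_0\oplus\dots\oplus X_T$, let $\widehat\Lambda_h$ act on $X_{h-1}\oplus X_h$ as
\begin{equation*}
\begin{pmatrix}(I-\Lambda_h^\dagger\Lambda_h)^{1/2}&-\Lambda_h^\dagger\\ \Lambda_h&(I-\Lambda_h\Lambda_h^\dagger)^{1/2}\end{pmatrix},
\end{equation*}
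and as the identity elsewhere.
This is a unitary $2d$-layer.
The block of $\mathcal W=\widehat\Lambda_T\cdots\widehat\Lambda_1$ from $X_0$ to $X_T$ is $\kappa U$.
Let $\Pi_h$ project on $X_h$.
By oblivious amplitude amplification~\cite{bccks}, the same block of
$[-\mathcal W(I-2\Pi_0)\mathcal W^\dagger(I-2\Pi_T)]^\ell\,\mathcal W$
is $U$.
The reflections, the inclusion of $X_0$ and the projection on $X_T$ are $1$-layers.

\subsection{Removing a fraction of the coordinates}

Fix a power of two $R\ge8$, and set $L=2^R$ and $\omega_R=R^5(L+1)^2$.
Below, constants in $O(\cdot)$ are absolute and constants in $O_R(\cdot)$ depend on $R$.

\begin{lemma}\label{lem:peel}
A contraction of size $d\ge L\omega_R$ can be written as $(1+14/R^2)\,\mathcal FM\mathcal E$, where $M$ is a direct sum of $2\omega_R$ contractions of a common size at most $(1-\frac1{2R})d$, and $\mathcal E,\mathcal F$ are products of $O(R)$ $(d/L)$-layers.
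The width is $O_R(d)$.
\end{lemma}

\begin{proof}
Pad the matrix to a square of size $\bar d<d+RL$ divisible by $RL$.
By (ii), it suffices to treat a unitary $U$ of size $\bar d$, with $\omega_R$ blocks in $M$.

Let $q=\bar d/R$, which is divisible by $L$ and hence by $R$.
Split the coordinates into $R$ groups of size $q$.
Let $J_i:\Cx^q\to\Cx^{\bar d}$ be the inclusion of group $i$, and set
\begin{equation*}
P_i=I-J_iJ_i^\dagger,\quad U_{ij}=J_i^\dagger UJ_j,\quad\varrho=1-1/R .
\end{equation*}

\emph{Step 1: feedback.}
Fix $i,j$ and a $q\times q$ unitary $Z$.
With $B=P_iUJ_j$ and $C=J_i^\dagger UP_j$, define
\begin{align*}
V&=P_iUP_j+\varrho BZ(I-\varrho U_{ij}Z)^{-1}C,\\
E&=P_j+C^\dagger Z^\dagger J_j^\dagger,\qquad F=P_i+J_iZ^\dagger B^\dagger .
\end{align*}
Note that $V=P_iVP_j$, $E=P_jE$ and $F=FP_i$.
For $y=P_jy$ and $y'=(I-\varrho U_{ij}Z)^{-1}Cy$, we have
$U(y+\varrho J_jZy')=Vy+J_iy'$.
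Taking norms gives $\norm y^2+\varrho^2\norm{y'}^2=\norm{Vy}^2+\norm{y'}^2$, so $V$ is a contraction.

Replace $Z$ with $\zeta Z$, where $|\zeta|=1$, and expand the inverse as a geometric series.
The coefficient of $\zeta^k$ in $V$ has norm at most $\varrho^k$.
Hence $FVE=\sum_{k\ge-2}\zeta^kM_k$, with $\norm{M_k}\le4\varrho^k$ for $k\ge0$.
Using the unitarity of $U$, define
\begin{align*}
X&=I-\varrho ZCC^\dagger Z^\dagger=\tfrac1RI+\varrho ZU_{ij}U_{ij}^\dagger Z^\dagger,\\
Y&=I-\varrho Z^\dagger B^\dagger BZ=\tfrac1RI+\varrho Z^\dagger U_{ij}^\dagger U_{ij}Z .
\end{align*}
Both lie between $0$ and $I$.
The four terms of degree zero in $\zeta$ add up to
\begin{align}
M_0={}&P_iUP_j+B(I-X)J_j^\dagger+J_i(I-Y)C\nonumber\\
&+J_i(I-Y)U_{ij}(I-X)J_j^\dagger\nonumber\\
={}&(I-\widehat Y)\,U\,(I-\widehat X),\label{eq:m0}
\end{align}
where $\widehat X=J_jXJ_j^\dagger$ and $\widehat Y=J_iYJ_i^\dagger$.

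\emph{Step 2: the distribution of $Z$.}
Split the coordinates of $\Cx^q$ into $L$ equal parts, with projections $Q_1,\dots,Q_L$.
Let $S=\sum_{l=1}^L\chi^lQ_l$, where $\chi=e^{2\pi\mathrm i/(L+1)}$.
We take
\begin{equation}
Z=\zeta\,S^a\,O_h\,S^b .
\end{equation}
Here $i,j,h\in\{1,\dots,R\}$, the exponents $a,b\in\{0,\dots,L\}$ and the $R^2$-th root of unity $\zeta$ are independent and uniform.
There are $\omega_R$ choices in all.

The unitary $O_h$ depends on $i,j$ as follows.
The matrices
\begin{equation*}
H=\E_b\,S^bU_{ij}U_{ij}^\dagger S^{-b},\quad H'=\E_a\,S^{-a}U_{ij}^\dagger U_{ij}S^a
\end{equation*}
lie between $0$ and $I$, and both have mean eigenvalue $\pi_{ij}=\norm{U_{ij}}_F^2/q$.
Let $(f_k)$ and $(f'_k)$ be orthonormal eigenbases of $H$ and $H'$, sorted by decreasing eigenvalue.
Set $O_hf_k=f'_{k+hq/R}$, with indices modulo $q$.

Cut the sorted eigenvalues of $H$ into $R$ consecutive runs of length $q/R$.
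The matrix $\E_hO_hHO_h^\dagger$ is diagonal in the basis $(f'_k)$, and each of its diagonal entries averages one eigenvalue from each run.
The eigenvalue from the first run is at most one, and every other is at most the mean of the preceding run.
So this matrix is at most $(\pi_{ij}+1/R)I$.
The same argument bounds $\E_hO_h^\dagger H'O_h$.

Consequently, $\E[X\mid i,j]$ and $\E[Y\mid i,j]$ are at most $(\pi_{ij}+2/R)I$.
The rows and columns of $(\pi_{ij})$ sum to one, so $\E[X\mid j]$ and $\E[Y\mid i]$ are at most $(3/R)I$.
Averaging over the remaining index gives
\begin{equation}
\norm{\E\widehat X}\le3/R^2,\qquad\norm{\E\widehat Y}\le3/R^2 .
\end{equation}
Since $\widehat X^2\le\widehat X$ and $\widehat Y^2\le\widehat Y$, the Cauchy--Schwarz inequality gives $\norm{\E\,\widehat YU\widehat X}\le3/R^2$.
By Eq.~\eqref{eq:m0}, $\norm{U-\E M_0}\le9/R^2$.

The average over $\zeta$ keeps only the degrees $k=0,R^2,2R^2,\dots$.
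The positive ones contribute at most $4\sum_{l\ge1}e^{-Rl}\le1/R^2$.
Hence $\Delta=U-\E[FVE]$ has norm at most $10/R^2$.

\emph{Step 3: an exact identity.}
Let $V'=V+\varrho^{-2}P_i\Delta P_j$.
The product $F\Delta E$ has terms of degree $0,-1,-2$ in $\zeta$, so its average is $\E[P_i]\,\Delta\,\E[P_j]=\varrho^2\Delta$.
It follows that
\begin{equation}
U=\E[FV'E],\qquad\norm{V'}\le1+14/R^2 .
\end{equation}
We regard $V'$ as a matrix from the range of $P_j$ to the range of $P_i$.
Its size is $\varrho\bar d\le(1-\frac1{2R})d$, because $d\ge2R^2L$.
Let $M$ be the direct sum of the $\omega_R$ matrices $V'/(1+14/R^2)$.
Let $\mathcal E$ stack the matrices $E/\sqrt{\omega_R}$, and let $\mathcal F$ place the matrices $F/\sqrt{\omega_R}$ side by side.
Then $U=(1+14/R^2)\mathcal FM\mathcal E$.

\emph{Step 4: factoring $\mathcal E$ and $\mathcal F$.}
We have
\begin{equation*}
E=P_j+\sum_{l=1}^L\chi^{-al}\,T_l,\qquad T_l=\bar\zeta\,C^\dagger S^{-b}O_h^\dagger Q_lJ_j^\dagger .
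\end{equation*}
The contractions $T_l$ do not depend on $a$.
Each reads only $q/L$ coordinates, and $P_j,T_1,\dots,T_L$ read disjoint sets of coordinates.
Thus $\mathcal E$ is the composition of three maps:
\begin{enumerate}
\item a normalized fan-out of the input into one copy for each choice of $(i,j,h,b,\zeta)$, which is an $\omega_R$-layer;
\item on each copy, the map $y\mapsto(P_jy,T_1y,\dots,T_Ly)$;
\item on each copy, a Fourier transform of order $L+1$ across these $L+1$ vectors, which is an $(L+1)$-layer.
\end{enumerate}
The second map is a direct sum of an identity and of contractions with $q/L$ columns and at most $\bar d$ rows.
By (i), it is a product of $\log_2(RL)\le2R$ layers with blocks of size $2q/L$.
All these block sizes are at most $d/L$, and the width is $O_R(d)$.
Finally,
$F^\dagger=P_i+\sum_l\chi^{bl}\zeta BS^aO_hQ_lJ_i^\dagger$
has the same form with $b$ in place of $a$, so $\mathcal F^\dagger$ factors in the same way.
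\end{proof}

\subsection{Proof of Lemma~\ref{lem:dense}}

Let $d_0=L^2\omega_R$, and let $U$ be a unitary of size $d\ge d_0$.
Apply Lemma~\ref{lem:peel} to $U$, then to all the blocks of $M$ in parallel, and so on while the middle blocks have size greater than $d/L$.
Since $(1-\frac1{2R})^{2R^2}\le e^{-R}\le1/L$, this takes at most $2R^2$ rounds.
The accumulated scalar is at most $(1+14/R^2)^{2R^2}\le e^{28}$.
So $\kappa U$ is a product of $O(R^3)$ $(d/L)$-layers, for some $\kappa\ge e^{-28}$.

By (iii) and (ii), every contraction of size $d\ge d_0$ is a product of at most $cR^3$ $(2d/L)$-layers, of width $O_R(d)$, where $c$ is an absolute constant.

Now start from $A$, and in each stage apply this factorization to every block of size at least $d_0$ in every layer.
A stage multiplies the number of layers by at most $cR^3$.
It multiplies the width by $O_R(1)$, because the sizes of the blocks of a layer sum to at most twice its size.
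After $\lceil\log_2N/(R-1)\rceil$ stages, all blocks have size at most $d_0$.
At that point $A$ is a product of
\begin{equation*}
O_R\big(N^{\log_2(cR^3)/(R-1)}\big)
\end{equation*}
$d_0$-layers, of width $N^{O_R(1)}$.
We choose $R$ so large that this exponent is at most $\gamma$.
The construction consists of polynomially many matrix products, inverses and SVDs of polynomial size.

It remains to apply a $d_0$-layer to an index register of $O_R(\log N)$ qubits.
First replace the column index with the number of its block and its position in the block, using one table to compute these and the inverse table to erase the index.
Next apply a unitary dilation of the block to the position register and a fresh ancilla.
This unitary has constant dimension, and its parameters are read from a table and then uncomputed.
Finally, replace the block number and position with the row index, again with two tables.
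A layer thus costs $O_R(1)$ QRAM reads and polylogarithmically many gates, which proves the lemma.\hfill$\square$

\end{document}
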